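# What Prejudice Costs: Normalization Placement Changes the Sample Complexity of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Placing a normalization layer before or after a ReLU decides whether an untrained network is prejudiced or neutral in its class predictions. Experiments suggest that this initial state affects learning, but leave open whether the effect survives tuning of the learning rate. We prove that it does, and determine its size. Consider a ReLU layer trained by one-pass SGD, in the small-output regime, on $d$ independent features with variance ratio $\gamma$, the standard measure of initial guessing bias. Suppose the label depends on a few features and has information exponent $k\ge2$. Up to factors $d^{o(1)}$, the number of samples needed to learn a useful neuron is
$$d^{k-1}+d^{k}\min(\gamma,\gamma^2).$$
The lower bound holds at any polynomial width and for arbitrary adaptive, neuron-specific learning rates. Online SGD with a constant rate attains it. Moving one normalization layer across one ReLU therefore changes the sample complexity from $d^{k-1}$ to $d^k$, the rate of kernel methods.

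| Initial state | Variance ratio | Example | Samples |
|---|---|---|---|
| Neutral | $\gamma\le d^{-1/2}$ | ReLU + Norm ($\gamma=0$) | $d^{k-1}$ |
| Nearly neutral | $d^{-1/2}\ll\gamma\ll1$ | Imperfect centering | $\gamma^2d^k$ |
| Weak prejudice | $\gamma\asymp1$ | Norm + ReLU ($\gamma=\frac1{\pi-1}$) | $d^k$ |
| Deep prejudice | $\gamma\gg1$ | Strongly shifted inputs | $\gamma d^k$ |

*Table 1: The cost of each initial state. Every entry is both a lower and an upper bound.*

## 1 Introduction

An untrained network can assign most of a balanced dataset to one class. Francazi et al. (2024) named this phenomenon *Initial Guessing Bias* (IGB) and traced it to a mean that the hidden representations of all inputs share. Francazi et al. (2026) showed that normalization placement controls this mean. Normalizing after the activation gives a **neutral** initial state, while normalizing before it gives a **prejudiced** one.

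The main reason to care about these states is their effect on training. Francazi et al. (2026) observe slower learning from prejudiced states and offer a geometric explanation, but their theorems concern initialization. The slowdown could be a short transient, or something that a better learning-rate schedule would remove.

This work addresses the question: **How much data does initial prejudice cost, once the learning rate is tuned as well as possible?**

We answer it for a standard benchmark of feature learning, in which the label depends on a few of $d$ features and is uncorrelated with their low-degree polynomials. Table 1 summarizes the answer. The variance ratio, introduced to describe untrained networks, also determines the sample complexity of SGD. Even the weak prejudice left by Norm + ReLU costs a full factor of $d$. For an XOR label, SGD needs about $d$ samples with ReLU + Norm and about $d^2$ with Norm + ReLU, although the two representations are affine images of each other.

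## 2 Background and Framework

This section reviews the closest work and introduces the model. Full definitions are in Apps. A and B.

**Initial State and Training.** Bassi et al. (2025) connect IGB to the mean-field theory of gradient stability. It is classical that uncentered inputs create a large Hessian eigenvalue and restrict the step size (LeCun et al., 1991), and suitable normalization removes this eigenvalue (Karakida et al., 2019). These results concern conditioning and give no sample lower bound over all schedules.

Gradient noise is also known to push neurons into inactive states (Chen et al., 2023). Dufort-Labbé et al. (2025) model this by a random walk with an absorbing region. Our proof makes that picture quantitative for the actual SGD trajectory and turns it into a limit on learning.

**Feature Learning.** For centered isotropic inputs, Ben Arous et al. (2021) showed that spherical online SGD needs about $d^{k-1}$ samples, where $k\ge2$ is the information exponent. Related upper bounds are known for sparse targets (Abbe et al., 2023; Glasgow, 2024; Kou et al., 2024). Kernel methods need order $d^k$ samples for $k$-parities, by a dimension argument (Hsu, 2021).

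The closest lower bound is due to Barzilai and Shamir (2026). They prove the rate $d^{k-1}$ for standard SGD, assuming mean-zero inputs, a bounded constant step size and a bound on a gradient condition number. We use their idea of comparing SGD with an isotropic random walk, as well as the drift and martingale decomposition of Ben Arous et al.

Structured inputs can also help. A covariance spike aligned with the target lowers the sample complexity of suitably normalized dynamics (Mousavi-Hosseini et al., 2023). A random shift of the target's argument lowers its information exponent (Cornacchia et al., 2025). Here the task stays fixed and only its representation is shifted.

**Setting and Main Notation.** Let $x\sim\mathcal N(0,I_d)$ pass through a fixed orthogonal layer, giving $z\sim\mathcal N(0,I_d)$, and then through a normalization and a ReLU in either order. We fix the normalization statistics at their population values. This is exact for full-batch BatchNorm, and is the wide-layer idealization that Francazi et al. (2026) use for LayerNorm. Up to a constant factor, the output of the block is
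$$h=\xi+\sqrt\gamma\,\mathbf 1,\tag{1}$$
where the $\xi_j$ are independent standardized rectified Gaussians. ReLU + Norm gives $\gamma=0$, and Norm + ReLU gives $\gamma=1/(\pi-1)$.

We study (1) for general $\gamma$ and a broad class of laws for $\xi_j$. The parameter $\gamma$ is the variance ratio of IGB theory: for $w\sim\mathcal N(0,I_d/d)$, the data mean of $w\cdot h$ has variance $\gamma$ over initializations, while its variance over the data tends to $1$.

On these features we train
$$f(h)=a_0+\sum_{i=1}^n a_i\,\mathrm{ReLU}(w_i\cdot h+\beta_i).\tag{2}$$
The label $y\in\{\pm1\}$ depends on a fixed number of coordinates $\xi_S$. Its *information exponent* $k$ is the lowest degree of a polynomial in $\xi_S$ that is not orthogonal to $y$. The parity $y=\prod_{j\le k}\operatorname{sign}z_j$ has exponent $k$.

We work in the *small-output regime*, where the derivative of the loss is essentially proportional to the label. This is exact for the correlation loss, and for the hinge loss while $|f|<1$. It holds for cross-entropy with a small readout.

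## 3 Why a Shared Mean Is Expensive

This section gives a heuristic account, which the proofs do not rely on.

Consider a neuron with $|w|\approx1$ and step sizes $\eta_t$. Its relevant weights start at size $d^{-1/2}$ and drift by $\eta_td^{-(k-1)/2}$ per step. To grow, they need
$$\textstyle\sum_t\eta_t\gtrsim d^{k/2-1}.$$
Each weight also receives noise of size $\eta_t$, which dominates unless $\sum_t\eta_t^2\lesssim1/d$. By Cauchy–Schwarz, the number of steps satisfies $T\ge(\sum\eta_t)^2/\sum\eta_t^2\gtrsim d^{k-1}$.

Prejudice adds a second constraint. Any two inputs have inner product about $\gamma d$, so one update moves the neuron's mean pre-activation by $\pm\eta_t\gamma d$. The neuron sees the label only while this mean is near the kink of the ReLU. Above the kink it is linear, and the label has no linear component. Below the kink it receives no gradient.

The mean thus performs a random walk with an absorbing side, which allows only $\sum_t\eta_t^2\lesssim(\gamma d)^{-2}$ near the kink. This gives $T\gtrsim\gamma^2d^k$, however the steps are distributed in time.

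Finally, the label itself pulls the mean toward a preferred value near the kink, with strength $\eta\gamma d\cdot d^{-k/2}$. This pull confines the walk once $\eta\gamma d\lesssim d^{-k/2}$, which corresponds to $T\approx\gamma d^k$. For $\gamma>1$ this is the cheaper option.

## 4 How Normalization Placement Determines the Sample Complexity

Write
$$T_*(\gamma)=d^{k-1}+d^k\min(\gamma,\gamma^2).$$

### 4.1 Proving the Cost of Prejudice for Arbitrary Schedules

> **Theorem 4.1 (Informal: no schedule avoids the cost).** With at most $d^{-\varepsilon}T_*(\gamma)$ samples, in batches of size at most $d^{k-1-\varepsilon}$, no neuron in a layer of polynomial width becomes substantially more correlated with the label than a random one. This holds for arbitrary adaptive, neuron-specific learning rates.

The formal statement and proof are in Th. D.1. The theorem covers warm-up, decay, weight decay and joint training of the readout.

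For $\gamma\le1$ it also covers class-balanced batches. These remove the fluctuations in label counts that move all neurons together. The cost remains because each neuron is active on its own random part of the batch.

> **Theorem 4.2 (Informal: the cost is attained).** Online SGD with a suitable constant learning rate produces a neuron with constant correlation with the label within $T_*(\gamma)\log^8d$ samples.

The formal statement and proof are in Th. E.1.

### 4.2 ReLU + Norm vs. Norm + ReLU

> **Theorem 4.3 (Informal: placement).** For a $k$-parity, ReLU + Norm yields features that beat the trivial test loss by a constant after $d^{k-1}\log^8d$ samples. With Norm + ReLU, the test loss remains trivial for $d^{k-\varepsilon}$ samples, under every schedule and every readout of norm at most $d^{k/2-\varepsilon}$.

The formal statement and proof are in Th. F.1.

### 4.3 Overview of Effects

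Weak prejudice already removes the polynomial advantage of SGD over kernel methods on these tasks. Deep prejudice multiplies the cost by a further factor $\gamma$.

Balanced initial guesses do not guarantee the neutral rate. A random linear classifier on $h$ assigns to one class a fraction close to $\Phi(\sqrt\gamma\,Z)$, with $Z$ standard normal. This fraction tends to $1/2$ whenever $\gamma\to0$, but the cost in samples begins at $\gamma\approx d^{-1/2}$.

## 5 Scope of the Results

The results concern one trained hidden layer on fixed independent features, with no normalization inside that layer. Centering its pre-activations over the data, as BatchNorm does, would remove the shared mean.

We do not treat cross-entropy with outputs of order one, momentum, Adam or larger batches. Reusing samples can change the exponent even for centered inputs (Lee et al., 2024). The upper bound gives weak learning, meaning a constant improvement in test loss. Tasks with $k=1$, including the Gaussian blobs of Francazi et al. (2026), lie outside the theorems.

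## 6 Conclusion

Initial prejudice has a statistical cost that no learning-rate schedule removes. In the setting studied here, the variance ratio and the information exponent together fix the sample complexity of SGD. The order of a normalization layer and a ReLU changes its exponent by exactly one.

---

# Appendix

## A Notation

- $|\cdot|$ is the Euclidean norm, $\Pi$ is the projection orthogonal to $\mathbf 1$, and $\Phi$ is the standard normal c.d.f. We write $\mu=\sqrt\gamma$.
- Constants $c,C>0$ do not depend on $d$, $n$, $\gamma$ or the schedule. All statements are for large $d$.
- An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $d$. Polynomially many such events, with uniform bounds, hold together w.o.p.
- $\rho=d^\delta$, for a small fixed $\delta\in(0,1/10)$. We write $X\prec Y$ if $X\le\rho^{C_k}Y$, where $C_k$ depends only on $k$.
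- $\omega=d^{-(k-1)/2}$.
- For a neuron $(w,\beta)$, the mean pre-activation is $b=\beta+\mu\mathbf 1\cdot w$. Its gate is $\chi=1\{w\cdot\xi+b>0\}$, and we put $p=\mathbb E\chi$ and $\bar p=\min(p,1-p)$.
- The *edge* of a neuron and the *norm* of the network (2) are
$$\mathcal E(w,\beta)=\frac{|\mathbb E[y\,\mathrm{ReLU}(w\cdot h+\beta)]|}{|w|},\qquad \|f\|=\sum_{i\ge1}|a_i||w_i|.$$

## B Theoretical Setting

Fix $A\ge1$, $\lambda\ge0$ and $\sigma_b\ge0$. Assume $n,\gamma\le d^A$.

**Features.** We have $h=\xi+\mu\mathbf 1$. The $\xi_j$ are i.i.d. with a fixed sub-Gaussian law of mean $0$ and variance $1$. This law dominates $c_0$ times the uniform law on some interval, for some $c_0>0$. Gaussians and standardized rectified Gaussians qualify.

**Labels.** For a set $S$ of fixed size, the pair $(y,\xi_S)$ has a fixed law and is independent of the other coordinates. The information exponent is $k\ge2$. In particular $\mathbb Ey=0$.

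**Initialization.** Independently, $w_{i,0}\sim\mathcal N(0,I_d/d)$ and $\beta_{i,0}\sim\mathcal N(0,\sigma_b^2)$. Other constant weight scales reduce to this one by homogeneity.

**Updates.** Each step $s$ uses a fresh batch. A *plain* batch consists of i.i.d. samples. A *balanced* batch consists of independent pairs, each containing one independent sample from each class. The update is
$$(w_{i,s+1},\beta_{i,s+1})=(w_{i,s},\beta_{i,s})+\eta_{i,s}\sum_{\text{batch}}r\,\chi_{i,s}\,(h,\lambda).\tag{3}$$
Here $\lambda$ is the relative learning rate of the biases, and $r$ is the sample's residual.

The batch size and the steps $\eta_{i,s}\in\mathbb R$ may depend arbitrarily on the past, subject to $|\eta_{i,s}|\le\exp(d^A)$. For SGD on (2), $\eta_{i,s}$ is proportional to the learning rate times the current $a_i$. Weight decay on $(w_i,\beta_i)$ amounts to rescaling later steps, since gates and edges are scale invariant.

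**Small outputs.** We assume
$$|r-y|\le d^{-3(k+A+1)}.\tag{4}$$
The correlation loss has $r=y$, as does the hinge loss while $|f|<1$. Cross-entropy has $r=y-\tanh(f/2)$. For polynomially many steps of polynomial size, the weights stay polynomially bounded w.o.p., so a polynomially small readout ensures (4). If (4) fails during a run, the lower bound applies up to that step.

## C Concentration and Smoothing Tools

We use three standard facts about the sub-Gaussian norm $\|\cdot\|_{\psi_2}$; see Vershynin (2018) for background.

- **(F1)** Conditioning on an event of probability at least $d^{-C}$ increases the norm by a factor $O(\sqrt{\log d})$.
- **(F2)** Suppose martingale differences have conditional norms at most $\sigma_t$, with $\sigma_t$ predictable and $\sum\sigma_t^2\le v$. Then w.o.p. all partial sums have size at most $\sqrt v\log d$. This is Azuma's inequality.
- **(F3)** Let $\Delta$ be a sum of independent centered variables, each with norm at most $C$ times its standard deviation. Then $\mathbb P(\Delta\le-c\sqrt{\operatorname{Var}\Delta})\ge c$. This follows from the Paley–Zygmund inequality applied to the negative part $\Delta_-$.

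> **Lemma C.1 (Budget).** Let $X_s,Y_s\in[0,1]$ and $Z_s\ge0$ be adapted to $(\mathcal G_s)$, for polynomially many steps. If $\mathbb E[X_{s+1}-X_s\mid\mathcal G_s]\ge Y_s-Z_s$, then w.o.p.
> $$\textstyle\sum_sY_s\le(1+\sum_sZ_s)\log^3d.$$

*Proof.* The hypothesis remains true with $Z_s$ replaced by $\min(Z_s,2)$. Divide time into blocks, ending a block as soon as its sum of $Z_s$ reaches $1$. There are at most $1+\sum Z_s$ blocks.

From any stopping time, the conditional expectation of the remaining sum of $Y_s$ in the current block is at most $4$. That sum therefore reaches $8$ with probability at most $1/2$. By iteration, a block's sum exceeds $9j$ with probability at most $2^{-j}$. Take $j=\lceil\log^2d\rceil$. ∎

> **Lemma C.2 (Smoothing).** Let $\frac12\le|v|^2\le2$ and $\|v\|_\infty\le d^{-1/4}$. Put $F(t)=\mathbb P(v\cdot\xi+t>0)$. There is a distribution function $\tilde F$ with $\|F-\tilde F\|_\infty\le e^{-c\sqrt d}$ such that, for every fixed $j\ge1$ and uniformly in $v$,
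> $$\sup_t\Big|\tilde F^{(j)}(t)-\partial_t^j\,\Phi(t/|v|)\Big|\to0.$$
> In particular, these derivatives are bounded.

*Proof.* Generate each $\xi_j$ from the uniform component of its law with probability $c_0$, and let $I$ be the set of such coordinates. By Hoeffding's inequality, the event $\sum_{j\in I}v_j^2\ge c_0/4$ fails with probability at most $e^{-c\sqrt d}$. Define $\tilde F$ by conditioning on this event.

We have $|\sin x/x|\le(1+x^2/3)^{-1/2}$. By concavity of the logarithm, the conditional characteristic function of $v\cdot\xi$, given such an $I$, is bounded by
$$\prod_{j\in I}(1+cv_j^2t^2)^{-1/2}\le\big(1+ct^2/\sqrt d\big)^{-c_0\sqrt d/8}\le(1+c't^2/N)^{-N}$$
for every fixed $N$. By the Lindeberg CLT, the characteristic function conditioned on our event differs from $e^{-|v|^2t^2/2}$ by $o(1)$ at each $t$. Fourier inversion and dominated convergence finish the proof. ∎

The next lemma shows that a neuron with no dominant weight receives a weak signal, and receives it only near its kink.

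> **Lemma C.3 (Signal).** Fix $K$. If $\|w\|_\infty\le9\rho|w|/\sqrt d$, then for every bias,
> $$|\mathbb E[y\chi\xi]|+\sqrt d\,|\mathbb E[y\chi]|\prec\omega\,(\bar p+d^{-K}).$$

*Proof.* Normalize $|w|=1$. Consider the triples
$$(Y,S',\ell)=(y,S,k),\qquad(y\xi_j,S,k-1)\ \text{ for }j\in S,\qquad(y\xi_j,S\cup\{j\},k)\ \text{ for }j\notin S.$$
In each case $Y$ is orthogonal to polynomials in $\xi_{S'}$ of degree below $\ell$. Summing squares over $j$, it suffices to prove
$$|\mathbb E[Y\chi]|\prec d^{-\ell/2}(\bar p+d^{-K}).$$
Since $\mathbb EY=0$, we may exchange $\chi$ with $1-\chi$. We therefore treat $p\le1/2$; the other case is its reflection.

Put $X=w_{S'}\cdot\xi_{S'}$. Let $F,\tilde F$ be given by Lemma C.2 for the remaining coordinates, translated by $b$. Then $\mathbb E[Y\chi]=\mathbb E[YF(X)]$ and $p=\mathbb EF(X)$.

We use the interpolation argument behind the Landau–Kolmogorov inequality. Fix an integer $N>\max(k,K/\delta)$ and set $R=(p+d^{-K})^{1/N}\ge\rho^{-1}$. W.o.p. $|X|\le R/2$, so monotonicity gives $F(-R/2)\le2p$. Hence $0\le\tilde F\le3R^N$ on $[-R,-R/2]$.

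The Taylor polynomial of $\tilde F$ at $0$ of degree $N-1$ is then $O(R^N)$ on that interval. By rescaling and equivalence of norms on polynomials, its $\ell$-th derivative is $O(R^{N-\ell})$ on $[-R,R]$. The same holds for $\tilde F^{(\ell)}$.

Expand $\tilde F(X)$ through degree $\ell-1$. These terms are orthogonal to $Y$. Up to a superpolynomially small error, the remainder gives
$$|\mathbb E[Y\chi]|\le C(\rho/\sqrt d)^\ell R^{N-\ell}\prec d^{-\ell/2}(p+d^{-K}).\qquad∎$$

## D The Lower Bound

This is the formal version of Th. 4.1.

> **Theorem D.1.** In the setting of App. B, fix $\varepsilon\in(0,1)$. Suppose every batch has at most $B=d^{k-1-\varepsilon}$ samples, and at most $T=d^{-\varepsilon}T_*(\gamma)$ samples are used in total. Sampling is plain or, if $\gamma\le1$, may instead be balanced. Then, with probability $1-O(1/d)$, every neuron at every step satisfies
> $$\|w\|_\infty\le d^{-1/2+\varepsilon}|w|,\qquad\mathcal E(w,\beta)\le d^{-k/2+\varepsilon}.$$

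Take $\delta$ sufficiently small in terms of $\varepsilon$ and $k$, and put $A_1=2(k+A+1)$. Fix a neuron and omit its index.

### D.1 Decomposition and Stopping

Put $\Gamma=\lambda+\gamma d$ and
$$u_s=w_0+\sum_{t<s}\eta_t\sum_{\text{batch}}r\chi\xi,\qquad\alpha_s=\sum_{t<s}\eta_t\sum_{\text{batch}}r\chi.$$
Then
$$w_s=u_s+\mu\alpha_s\mathbf 1,\qquad b_s=\beta_0+\mu\mathbf 1\cdot u_s+\Gamma\alpha_s.\tag{5}$$

A *unit* is a sample under plain sampling and a pair under balanced sampling. Its type is *idle*, *kick* or *double* according to whether zero, one or two of its samples have $\chi=1$. For a unit, write
$$(g,g^\circ)=\sum_{\text{unit}}y\chi\,(\xi,1).$$
Thus $g^\circ=\pm1$ for a kick, and $g^\circ=0$ otherwise. Let $N_s$ and $N_s'$ count the kicks and doubles in batch $s$, and set
$$V_s=\frac1d+\sum_{t<s}\eta_t^2(N_t+N_t').$$
We will prove that, at all times,
$$\|u_s\|_\infty\le\rho\sqrt{V_s},\qquad|\Pi u_s|^2\ge dV_s/16.\tag{H}$$

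Let $\mathcal G_s$ contain the past, the step $\eta_s$, and the types of the units in batch $s$. Given $\mathcal G_s$, these units are independent, each conditioned on its own type. Call a type *rare* if its probability given the past is below $d^{-A_1}$. The probability that any neuron ever meets a rare type is at most $3nTd^{-A_1}=O(1/d)$.

Let $\tau$ be the first $s$ at which (H) fails, batch $s$ contains a rare type, or training ends. To establish (H) throughout, it suffices to show that w.o.p. (H) holds for all $s\le\tau$.

Only polynomially many levels $v=2^j/d$, $j\ge0$, are needed to cover the range of $V_s$. We may therefore fix one level and consider only times with $V_s\in(v/2,v]$.

Call batch $s$ *counted* if $s<\tau$ and $V_{s+1}\le v$. This event is $\mathcal G_s$-measurable, and the counted batches form an initial segment. All sums below run over counted batches. By Cauchy–Schwarz,
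$$\textstyle\sum_s|\eta_s|(N_s+N_s')\le\sqrt{Tv}.\tag{6}$$

W.o.p. $|\beta_0|\le\log d$, which we assume from now on. Also w.o.p. each sample has $|\xi|\le2\sqrt d$, even after conditioning on a type that is not rare. By (4), replacing $r$ by $y$ then changes one batch's increments of $u$ and $b$ by at most $\sqrt v/T$. We call this difference the *residual error*.

Define the drift of a batch and the total drift by
$$D_s=|\eta_s|\sum_{\text{units}}\Big(|\mathbb E[g\mid\mathcal G_s]|+\sqrt d\,|\mathbb E[g^\circ\mid\mathcal G_s]|\Big),\qquad D=\sum_sD_s.$$
The main task is to prove that w.o.p.
$$D\prec d^{-\varepsilon/2}\sqrt v.\tag{7}$$

### D.2 Bounding the Drift

**Step I. Flat weights → weak signal.** We have $\Pi w=\Pi u$. Under (H),
$$|w_j|\le|(\Pi u)_j|+|w|/\sqrt d\le9\rho|w|/\sqrt d.\tag{8}$$
Apply Lemma C.3 with $K=2A_1$. We claim that each non-idle unit contributes to $D_s/|\eta_s|$ an amount
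$$\prec\omega\ \text{ for a balanced kick},\qquad\prec\omega(1-p+d^{-A_1})\ \text{ for a plain kick or a double}.\tag{9}$$

For a plain kick, divide the bound of Lemma C.3 by $p\ge d^{-A_1}$ and use $\bar p/p\le2(1-p)$.

For pairs, put $e=\mathbb E[y\chi]$, $J=\mathbb E[y\chi\xi]$ and $J_0=\mathbb E[\chi\xi]$. Given $y=\pm1$, the means of $\chi$ and $\chi\xi$ are $p\pm e$ and $J_0\pm J$. Therefore
$$\begin{aligned}
\mathbb P(\text{double})&=p^2-e^2,&\mathbb E[g;\text{double}]&=2(pJ-eJ_0),\\
\mathbb P(\text{kick})&=2p(1-p)+2e^2,&\mathbb E[g;\text{kick}]&=2((1-p)J+eJ_0),
\end{aligned}$$
and $\mathbb E[g^\circ;\text{kick}]=2e$.

If either type is not rare, then $p\ge d^{-A_1}/2$. It follows that $|e|=o(p)$ and, by (F1), $|J_0|\le Cp\sqrt{\log d}$. Dividing by $\mathbb P(\text{double})\ge p^2/2$ or by $\mathbb P(\text{kick})\ge\max(\bar p,d^{-A_1})$ proves (9).

If $\gamma\le d^{-1/2}$, then $T\le2d^{k-1-\varepsilon}$, and (7) follows from (6) and (9). In Steps II–IV we assume $\gamma>d^{-1/2}$, so that
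$$\Gamma\ge\sqrt d,\qquad T\le2d^{k-\varepsilon}\min(\gamma,\gamma^2).\tag{10}$$

**Step II. Large mean → saturation.** Put $U=\rho^2\sqrt{dv}$. Solving (5) for $\alpha$ gives
$$|w|\le2|u|+\frac{|b|+|\beta_0|}{\sqrt\Gamma}.$$
At a counted time $|u|\le U/\rho$, so $|b|\ge U$ implies $|w|\le4|b|/\rho$. Sub-Gaussian tails now give two conclusions.

- If $b_s\le-U$, all non-idle types are rare. The neuron stays fixed during all remaining counted batches.
- If $b_s\ge U$, then $1-p\le2e^{-c\rho^2}$, and balanced kicks are rare.

Call a batch *central* if $|b_s|<U$. By (9),
$$D_s\prec\omega|\eta_s|\big(N_s+(1-p_s)N_s'\big)1_{\text{central}}+d^{-A_1}|\eta_s|(N_s+N_s').$$

We now compare doubles with kicks. For this purpose, reveal first which pairs are idle; this determines $V_{s+1}$. Each remaining pair is then independently a kick with probability at least $2p(1-p)/(2p)=1-p$.

For a non-idle pair in a central batch with $V_{s+1}\le v$, put $x=|\eta_s|/\sqrt v\le1$. The running product of the factors
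$$\exp\big(x\,[(1-p_s)/2-1_{\text{kick}}]\big)$$
is a nonnegative supermartingale. By the maximal inequality, its logarithm stays below $\log^2d$ w.o.p. Together with (6), this gives, for both sampling schemes,
$$D\prec\omega(Z+\sqrt v),\qquad Z:=\sum_{\text{central}}|\eta_s|N_s.\tag{11}$$

**Step III. Saturation → finite noise budget.** Put $Q_s=\eta_s^2\Gamma^2N_s$ and $\kappa=\sqrt\Gamma+\Gamma/\sqrt d$. Apart from the residual error, a unit changes $b$ by $\eta_s(\Gamma g^\circ+\mu\mathbf 1\cdot g)$. Given $\mathcal G_s$, write the total change as
$$\Delta_s+\Delta_s'+m_s,$$
where $\Delta_s$ and $\Delta_s'$ are the independent centered contributions of kicks and doubles, and $m_s$ is the mean. These terms have the following properties.

1. By (F1), $\|\mu\mathbf 1\cdot g\|_{\psi_2}\le C\sqrt{\Gamma\log d}=o(\Gamma)$. For a kick, $g^\circ=\pm1$ has mean $o(1)$. Thus $\|\Delta_s\|_{\psi_2}\le C\sqrt{Q_s}$, and (F3) gives $\mathbb P(\Delta_s\le-c\sqrt{Q_s}\mid\mathcal G_s)\ge c$.
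2. Doubles occur only when $\gamma\le1$. Hence $\|\Delta_s'\|_{\psi_2}\le C\sqrt{dv\log d}$, and $|\Delta_s'|\le U$ w.o.p.
3. We have $|m_s|\le\kappa D_s$. Also $|m_s|=o(\sqrt{Q_s}+U)$, because kicks contribute $\prec(\kappa/\Gamma)\,\omega\sqrt{BQ_s}$ and doubles contribute $\prec\omega\sqrt{Bdv}$, while $\omega\sqrt B=d^{-\varepsilon/2}$.

Call a central batch *large* if $Q_s>\rho^2U^2$, and *small* otherwise. By these properties, a large batch ends with $b_{s+1}\le-U$ with conditional probability at least $c$. No later counted batch is then central. So w.o.p. there are at most $\log^2d$ large batches.

For small batches, use the potentials
$$\Lambda_0(b)=(1-b/U)_+^2,\qquad\Lambda=\min(\Lambda_0,\rho^5).$$
The function $\Lambda$ is $\rho^3/U$-Lipschitz. The function $\Lambda_0$ is convex, and for $b<U$,
$$\Lambda_0(b+x)\ge\Lambda_0(b)+\Lambda_0'(b)x+x_-^2/U^2.$$

In a small batch, $\Delta_s+\Delta_s'$ has sub-Gaussian norm $O(\rho U)$. The cap at $\rho^5$ therefore changes expectations by a superpolynomially small amount. Remove $\Delta_s'$ by Jensen's inequality, and use the Lipschitz bound for $m_s$ and the residual error. Property 1 then yields
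$$\mathbb E[\Lambda(b_{s+1})-\Lambda(b_s)\mid\mathcal G_s]\ge\frac{cQ_s}{U^2}-\frac{\rho^3\kappa D_s}{U}-\frac{\rho^3}{T}.$$

A large batch decreases $\Lambda$ by at most $4$. A non-central batch cannot decrease it, since either $\Lambda(b_s)=0$ or the neuron stays fixed. Apply Lemma C.1 to $\Lambda/\rho^5$, stopped after the last counted batch. W.o.p.,
$$Q:=\sum_{\text{small}}Q_s\prec U^2+U\kappa D.\tag{12}$$

**Step IV. Noise budget → small drift.** Apply Cauchy–Schwarz separately to large and small batches:
$$Z\le\sqrt{Bv}\,\log d+\sqrt{TQ}/\Gamma.$$
Put $x=D/\sqrt v$. Combining this with (11) and (12) gives
$$x\prec\omega\sqrt B+\frac{\omega\sqrt{Td}}{\Gamma}+\Big(\frac{\omega^2T\kappa\sqrt d}{\Gamma^2}\,x\Big)^{1/2}.$$
Solve for $x$ and use $\Gamma\ge\gamma d$:
$$x\prec d^{-\varepsilon/2}+\Big(\frac{T}{\gamma^2d^k}\Big)^{1/2}+\frac{T}{\gamma^{3/2}d^k}+\frac{T}{\gamma d^k}.$$
By (10), every term is $O(d^{-\varepsilon/2})$. This proves (7).

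### D.3 Closing the Argument

**Step V. Small drift → flat weights.** Let $X$ be $w_0$ plus the sum of the centered increments $\eta_s(g-\mathbb E[g\mid\mathcal G_s])$, added one unit at a time. By (7) and the bound on residual errors, $|u-X|\le2\sqrt v$ at batch boundaries.

By (F1) and (F2), w.o.p. $\|X\|_\infty\le\sqrt v\log^2d$ throughout. This gives the first part of (H) when $V_s>v/2$.

For the second part, expand
$$|\Pi X|^2=|\Pi w_0|^2+\sum|\Pi(\text{increment})|^2+2\sum\Pi X_{\text{before}}\cdot(\text{increment}).$$
By Bernstein's inequality on the coordinates outside $S$, w.o.p. every non-idle unit has $|\Pi g|^2\ge d/2$. Its conditional mean has norm $o(1)$ by (9). Also $|\Pi w_0|^2\ge1/3$ w.o.p. The first two terms therefore sum to at least $dV_s/3$.

The last term is a martingale. Stop it when $\|X\|_\infty$ exceeds $\sqrt v\log^2d$. Then (F1) and (F2) bound it by $v\sqrt d\log^4d=o(dv)$. Consequently
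$$|\Pi u_s|\ge\tfrac12\sqrt{dV_s}-2\sqrt v\ge\tfrac14\sqrt{dV_s}.$$
This proves (H). A union bound over levels and neurons gives (8) throughout training, with probability $1-O(1/d)$.

**Step VI. Flat weights → no edge.** We have
$$\mathbb E[y\,\mathrm{ReLU}(w\cdot\xi+b)]=\int_0^\infty\mathbb E\big[y\,1\{w\cdot\xi+b>t\}\big]\,dt.$$
By Lemma C.3, the integrand has size $\prec d^{-k/2}$. Since $\mathbb Ey=0$, its size is also at most $2\exp(-c(t-b)^2/|w|^2)$. Use the first bound for $|t-b|\le\rho|w|$ and the second elsewhere. This gives $\mathcal E\prec d^{-k/2}$ and completes the proof of Th. D.1. ∎

## E The Upper Bound

This is the formal version of Th. 4.2.

> **Theorem E.1.** In the setting of App. B, suppose $k$ is even or $\sigma_b>0$. Let $n\ge\sqrt{1+\gamma}\,\log^2d$. Use single samples, with $\eta_{i,s}=\eta$ for half of the neurons and $\eta_{i,s}=-\eta$ for the rest, where
> $$\eta=\frac{d^{k/2-1}}{T_*(\gamma)\log^6d}.$$
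> Then w.o.p. some neuron satisfies $\mathcal E\ge c$ at some step $t\le T:=T_*(\gamma)\log^8d$.

The two signs correspond to a fixed readout with entries of both signs. Nonzero biases are used for odd $k$ because ReLU's odd Hermite coefficients above degree one vanish.

**Step I. Choice of a neuron.** Define
$$P(\theta)=\frac1{k!}\mathbb E[y(\theta\cdot\xi_S)^k],\qquad H=\Phi^{(k-1)}.$$
The polynomial $P$ is nonzero and homogeneous of degree $k$. Let $b_*$ maximize $|H|$. For even $k$, the Fourier representation of $H$ shows that we may take $b_*=0$.

Multiply $P$ and $H$ by signs so that $P$ takes a positive value and $H(b_*)>0$. Let $a$ be the product of these signs.

Choose $R\in(0,1)$ such that $H\ge H(b_*)/2$ on $|b-b_*|\le3R$, and
$$\operatorname{sign}(b-b_*)H'(b)\le-c\qquad\text{for }R\le|b-b_*|\le3R.$$
This is possible because $H$ is analytic and nonconstant. A polynomial has finitely many critical values on the unit sphere. Choose $0<P_1<P_2<\max_{|\theta|=1}P$ with no such value in $[P_1,P_2]$.

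Call a neuron with step $a\eta$ *good* if
$$1\le\sqrt d\,|w_{0,S}|\le2,\qquad P(w_{0,S})\ge P_2|w_{0,S}|^k,\qquad|b_0-b_*|\le R.$$
The first two conditions have constant probability. Given such a $w_{0,S}$, the mean $b_0$ is Gaussian with expectation $O(\mu/\sqrt d)$ and variance $\sigma_b^2+\gamma(1-|S|/d)$. The third condition thus has probability at least $c/\sqrt{1+\gamma}$; when $\sigma_b=0$ we use $b_*=0$.

W.o.p. there is therefore a good neuron, and it has $|w_0|=1+o(1)$ and $\|w_0\|_\infty\le\log d/\sqrt d$. Condition on the initialization and follow this neuron.

**Step II. Expansion of the drift.** Use the decomposition (5), and define
$$\theta_t=w_{0,S}+a\eta\sum_{s<t}\mathbb E_s[y\chi\xi_S],$$
where $\mathbb E_s$ conditions on the past. Choose constants in this order: $\zeta$ small, $K$ a large multiple of $1/\zeta$, and $\varepsilon_0\le\zeta$ small in terms of both. Implicit constants below do not depend on these three.

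Let $\tau$ be the first time, capped at $T$, at which one of the following fails:

1. $|\theta_t|\le\varepsilon_0$.
2. $|\theta_t|\ge d^{-1/2}$ and $P(\theta_t)\ge P_1|\theta_t|^k$.
3. $|b_t-b_*|\le3R$.
4. $|w_{t,S}-\theta_t|\le\zeta|\theta_t|$, and $|w_{t,j}-w_{0,j}|\le\zeta(|w_{0,j}|+d^{-1/2})$ for $j\notin S$.

Before $\tau$, Lemma C.2 applies to $w_{S^c}$, whose norm is $1+O(\zeta)$. Expand $\tilde F(b+w_S\cdot\xi_S)$ about $b$. Since $y$ is orthogonal to polynomials of degree below $k$,
$$\begin{aligned}
a\,\mathbb E[y\chi\xi_S]&=H(b)\nabla P(\theta)+O(\zeta)|\theta|^{k-1},\\
a\,\mathbb E[y\chi]&=H'(b)P(\theta)+O(\zeta)|\theta|^k,\\
|\mathbb E[y\chi\xi_j]|&\le C(|w_j|+d^{-1})|\theta|^k\qquad(j\notin S).
\end{aligned}\tag{13}$$
For the last line, apply Lemma C.2 outside $S\cup\{j\}$. The function $\Psi(t)=\mathbb E[y\tilde F(b+w_S\cdot\xi_S+t)]$ satisfies $|\Psi'|\le C|\theta|^k$. Up to an exponentially small error, the required expectation is $\mathbb E[\xi_j(\Psi(w_j\xi_j)-\Psi(0))]$.

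**Step III. The relevant weights grow.** Euler's identity $\theta\cdot\nabla P=kP$ and (13) give
$$|\theta_{t+1}|\ge|\theta_t|+c\eta|\theta_t|^{k-1}\ge(1+c\eta d^{1-k/2})|\theta_t|.$$
Since $\eta Td^{1-k/2}=\log^2d$, we have $\tau<T$. Moreover $|\theta_\tau|\le2\varepsilon_0$, and summing the increments of $|\theta_t|^2$ gives
$$\eta\sum_{t<\tau}|\theta_t|^k\le C\varepsilon_0^2.\tag{14}$$

Write $\hat\theta=\theta/|\theta|$. One step changes $P(\hat\theta)$ by
$$\eta|\theta|^{k-2}\big(H(b)|\nabla_{\rm sphere}P(\hat\theta)|^2+O(\zeta)\big).$$
This is always $O(\eta)$, and is positive when $P(\hat\theta)\in[P_1,P_2]$. Condition 2 therefore holds at $\tau$.

**Step IV. The other coordinates stay controlled.** Put $M=T_*(\gamma)/d^{k-1}$. By (F2), w.o.p. the martingale parts of $\alpha_t$ and of every coordinate of $u_t$ are at most
$$C\eta\sqrt T\log d=\frac{C}{\sqrt{dM}\,\log d}.\tag{15}$$
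By (4), the total residual error in $u$, $\alpha$ and $b$ is at most $d^{-2}$. Thus (13) and (14) give, for $t\le\tau$ and $j\notin S$,
$$\begin{gathered}
|u_{t,S}-\theta_t|=o(d^{-1/2}),\qquad|u_{t,j}-w_{0,j}|\le C\varepsilon_0^2(|w_{0,j}|+d^{-1/2}),\\
|\alpha_t|\le C\varepsilon_0^2,\qquad|\mathbf 1\cdot(u_t-w_0)|\le C\varepsilon_0^2\sqrt d.
\end{gathered}\tag{16}$$

*Case $\mu\sqrt d\le K$.* Equations (5) and (16) give $|b_t-b_0|\le CK^2\varepsilon_0^2$ and $\mu|\alpha_t|\sqrt d\le CK\varepsilon_0^2$. Conditions 3 and 4 hold at $\tau$ by the choice of $\varepsilon_0$.

*Case $\mu\sqrt d>K$.* By (13) and condition 2, $|\mathbf 1\cdot\mathbb E[y\chi\xi]|\le C\sqrt d\,|\theta|^k$. The drift of $b$ is therefore
$$\eta\Gamma\big(H'(b)P(\theta)+O(\zeta+1/K)|\theta|^k\big).$$
For $R\le|b-b_*|\le3R$, it points toward $b_*$ and has size at least $c\eta\Gamma d^{-k/2}$.

By (F2), w.o.p. the martingale part of $b$ moves by at most $C\eta\Gamma\sqrt m\log d$ over every interval of $m$ steps. Measured from the last visit to $[b_*-R,b_*+R]$, an outward excursion thus has size at most
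$$C\eta\Gamma\log d+\max_{m\le T}\eta\Gamma\big(C\sqrt m\log d-cm\,d^{-k/2}\big)+d^{-2}.$$
This is at most
$$C\eta\Gamma\min\big(\sqrt T\log d,\;d^{k/2}\log^2d\big)+d^{-2}.$$
Here $\Gamma\le C\gamma d$. If $\gamma\le1$, then $\sqrt{dM}\ge\gamma d$, and the first bound is $o(1)$ by (15). If $\gamma\ge1$, then $M\ge\gamma d$, and the second is $O(\log^{-4}d)$. So condition 3 holds at $\tau$.

Solving (5) for $\alpha$ and using (16) now gives $\mu|\alpha_\tau|\sqrt d\le4/K+C\varepsilon_0^2$. Condition 4 follows.

**Step V. The neuron has an edge.** Only condition 1 can fail at $\tau$, so $\varepsilon_0<|\theta_\tau|\le2\varepsilon_0$. The derivative of $t\mapsto\mathbb E\,\mathrm{ReLU}(w_{S^c}\cdot\xi_{S^c}+t)$ is the function $F$ of Lemma C.2. The expansion used in (13) therefore gives
$$a\,\mathbb E[y\,\mathrm{ReLU}(w_\tau\cdot h+\beta_\tau)]=H(b_\tau)P(\theta_\tau)+O(\zeta)|\theta_\tau|^k\ge c\varepsilon_0^k.$$
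Since $|w_\tau|\le2$, this proves Th. E.1. ∎

## F Normalization Placement

Let $\mathcal L(f)=\mathbb E\log(1+e^{-yf})$ be the test cross-entropy. The best constant predictor has loss $\log2$. This is the formal version of Th. 4.3.

> **Theorem F.1.** Let $y=\prod_{j\le k}\operatorname{sign}z_j$ with $k\ge2$, and take $\sigma_b>0$ if $k$ is odd. Train (2) as in App. B on the output of the block in Sec. 2. Fix $\varepsilon\in(0,1/2)$. The following hold with probability $1-O(1/d)$.
>
> **ReLU + Norm.** At width $n\ge\log^2d$, online SGD with the step of Th. E.1 reaches, within $d^{k-1}\log^8d$ samples, a hidden layer that admits a readout with $\|f\|\le2$ and $\mathcal L(f)\le\log2-c$.
>
> **Norm + ReLU.** Take any polynomial width and any schedule allowed in App. B, with plain or balanced batches of size at most $d^{k-1-\varepsilon}$. Throughout the first $d^{k-\varepsilon}$ samples, every readout with $\|f\|\le d^{k/2-\varepsilon}$ has $\mathcal L(f)\ge\log2-o(1)$. Moreover, every readout satisfies
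> $$\mathbb P\big(yf>d^{-1/2+\varepsilon}\|f\|\big)\le\tfrac12+o(1).$$

*Proof.* The variable $\mathrm{ReLU}(z_j)$ has mean $m=(2\pi)^{-1/2}$ and variance $\sigma^2=(\pi-1)/(2\pi)$. Put $\xi_j=(\mathrm{ReLU}(z_j)-m)/\sigma$.

ReLU + Norm outputs $\xi$. Since $z$ is already standardized, Norm + ReLU outputs $\sigma(\xi+\mu\mathbf 1)$ with $\mu^2=m^2/\sigma^2=1/(\pi-1)$. The factor $\sigma$ is absorbed by rescaling the weights, the steps, $\lambda$ and $\sigma_b$.

A monomial in $\xi_1,\dots,\xi_k$ that omits a variable is orthogonal to $y$, while $\mathbb E[y\xi_1\cdots\xi_k]=(m/\sigma)^k\ne0$. So the information exponent is $k$.

**ReLU + Norm.** Take the neuron from Th. E.1 with $\gamma=0$. Let $\varphi$ be its output, centered, divided by $|w|$, and signed so that $\mathbb E[y\varphi]=\mathcal E$. Since ReLU is $1$-Lipschitz, $\mathbb E\varphi^2\le1$ and $\mathcal E\le1$. For $f=2\mathcal E\varphi$, the inequality $\log(1+e^{-t})\le\log2-t/2+t^2/8$ gives
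$$\mathcal L(f)\le\log2-\mathcal E^2/2.$$

**Norm + ReLU.** Here $T_*\asymp d^k$. Apply Th. D.1 with $\varepsilon/2$. By convexity of the loss,
$$\mathcal L(f)\ge\log2-\tfrac12\mathbb E[yf]\ge\log2-\tfrac12d^{-k/2+\varepsilon/2}\|f\|.$$

For the last claim, let $f'$ be the output with $\xi_S$ set to zero. It is independent of $y$, so $\mathbb P(yf'>0)\le1/2$. The weight bound in Th. D.1 gives
$$|f-f'|\le d^{-1/2+\varepsilon/2}\|f\|\,\|\xi_S\|_1,$$
and $\mathbb P(\|\xi_S\|_1>d^{\varepsilon/2})=o(1)$. ∎
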